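\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\UU}{\mathscr U}
\newcommand{\OO}{\mathscr O}
\newcommand{\FF}{\mathscr F}
\newcommand{\EE}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp delay thresholds for boundary stabilization]
{Sharp delay thresholds for boundary stabilization under scalar multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the mean-square stabilization of boundary control systems with an input delay $r$ and a noise $qX\,dW$, where $q\ne0$ is a constant and $W$ is a one-dimensional Brownian motion. For dissipative generators with an orthonormal basis of eigenvectors, we prove a sufficient condition, realized by a bounded sampled feedback, and a necessary condition, valid for all adapted controls. The two conditions match for the Schr\"odinger equation with Dirichlet control on the whole boundary of a ball of radius $L$. There the critical delay is asymptotic to $\frac{128}{81\sqrt3}L^{-2}|q|^{-4}\log^3|q|$ as $|q|\to\infty$. For fixed $q$, the best decay rate is asymptotic to $4\cdot3^{-9/4}L^{-1}r^{-1/2}\log^{3/2}(1/r)$ as $r\to0$. These expressions are asymptotic lower bounds on every bounded $C^3$ domain on which waves are observable from the control region in all times greater than $2L$. We also obtain exact asymptotics for the Neumann heat equation on a ball and, under a controllability assumption, on a general domain with one actuator.
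\end{abstract}

\maketitle

\section{Introduction}

The well-posedness of stochastic systems with boundary control was studied by L\"u \cite{Lu}, who lists stabilization among the problems to be treated next, and by Lahbiri and Hadd \cite{LH}. In \cite{HL}, Hadd and Lahbiri allow a delay in the boundary input. They note the absence of a feedback theory for such systems, and they apply their well-posedness theorem to a Neumann heat equation and to a Dirichlet Schr\"odinger equation.

Here we ask how much delay these two systems tolerate, and how fast they can be made to decay. We take the noise coefficient to be constant, so that both have the form
\begin{equation}\label{sys}
\begin{cases}
dX(t)=\big(AX(t)+BU(t-r)\big)dt+qX(t)\,dW(t),&t>0,\\
X(0)=\xi,\qquad U=\varphi\ \text{ on }[-r,0].
\end{cases}
\end{equation}
Here $A$ generates a semigroup on a Hilbert space $H$, $B$ is an admissible control operator, $r>0$ and $q\in\C\setminus\{0\}$. Throughout we write
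\[
\sigma=|q|,\qquad \Lambda=\log\frac1{\sigma^2r}.
\]

If $(A,B)$ is null controllable, neither the delay nor the noise is an obstacle by itself. Without noise, the delay is removed by prediction \cite{Art,Krs}. Without delay, it is enough to multiply a deterministic null control by $e^{qW(t)-q^2t/2}$. When both are present, the control acts on a state that it no longer knows. We denote by $r_*(q)$ the supremum of the delays for which stabilization is possible, and by $\omega_*(q,r)$ the supremum of the possible decay rates of $\E\|X(t)\|^2$.

In finite dimension, stabilizability under input delay has been characterized by modified Riccati equations \cite{ZX,XZ}. Predictor designs based on matrix inequalities are given in \cite{GFS} and, for parabolic equations, in \cite{WF}. These tests apply to given values of the parameters. To our knowledge, not even the order of magnitude of $r_*$ or $\omega_*$ was known for the two equations of \cite{HL}. A perturbation argument is of little help, because the overshoot of a feedback with decay rate $a$ typically grows like $e^{c\sqrt a}$; see \cite{HQW} for Schr\"odinger equations with distributed control. Such an argument only reaches delays that are exponentially small in $\sigma$.

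The main purpose of this work is to find the true laws, with their constants. For the Schr\"odinger system on a ball of radius $L$, controlled on the whole sphere, we prove
\begin{align}
r_*(q)&\sim\frac{128}{81\sqrt3}\,\frac{\log^3\sigma}{L^2\sigma^4}&&(\sigma\to\infty),\label{law1}\\
\omega_*(q,r)&\sim\frac{4}{3^{9/4}L}\,\frac{\log^{3/2}(1/r)}{\sqrt r}&&(r\to0,\ q\ne0\text{ fixed}).\label{law2}
\end{align}
In particular, an arbitrarily weak noise limits the decay rate, and the leading term of the limit does not depend on $q$. Below the thresholds a bounded linear sampled feedback succeeds. Above them every adapted control fails, however large its cost. Moreover, the right-hand sides are asymptotic lower bounds on every bounded $C^3$ domain on which waves are observable from the control region in all times greater than $2L$ (Theorem \ref{thm-S}). We do not prove equality for all such domains. For the heat system the critical delay has order $\sigma^{-3}\log^2\sigma$ on a ball. It has order $\sigma^{-n-2}\log^2\sigma$ on a domain of $\R^n$ with simple spectrum and one actuator that reaches every mode. The constants are again exact (Theorem \ref{thm-H}).

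Our feedback combines prediction with the Gramian method of rapid stabilization \cite{Kom,Urq}. For the converse, we show that the unstable modes of any decaying trajectory are rational functions of one accretive operator on the space of adapted processes. Von Neumann's inequality then bounds a Blaschke product. Such products are familiar from the limits of linear feedback over noisy channels, see e.g.\ \cite{RBM}; our argument assumes nothing about the structure of the controller. General domains are reached by a frequency-domain form of the transmutation method of Russell \cite{Rus} and Miller \cite{Mil}.

We use the following notation. Hilbert spaces are complex and separable, and inner products are linear in the first variable. The process $W$ is a standard real Brownian motion with augmented natural filtration $\F=(\FF_t)$, and $\FF_t=\FF_0$ for $t<0$. The space $L^2_\F(0,\tau;\UU)$ consists of the square-integrable progressively measurable $\UU$-valued processes. A \emph{control} is a process that belongs to this space for every finite $\tau$, and $U_t=U(t+\cdot)|_{[-r,0]}$ is its history. The data $\xi\in H$ and $\varphi\in L^2([-r,0],\UU)$ are deterministic.

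Section \ref{sec:2} contains the background and the definitions. In Section \ref{sec:3} we prove an abstract threshold theorem and apply it to the heat system. Section \ref{sec:4} treats the Schr\"odinger system.

\section{A concise background on delayed boundary control systems}\label{sec:2}

We assume that $H$ has an orthonormal basis $(e_j)$ with $Ae_j=\kappa_je_j$ and $\re\kappa_j\le0$, and we denote by $T$ the semigroup generated by $A$. The operator $B\in\mathcal L(\UU,H_{-1})$ is admissible. This means that the maps $\Phi_\tau v=\int_0^\tau T_{-1}(\tau-s)Bv(s)ds$ are bounded from $L^2([0,\tau],\UU)$ to $H$, see \cite{TW}. With $b_j=B^*e_j$ we have
\begin{equation}\label{Phi}
\langle\Phi_\tau v,e_j\rangle=\int_0^\tau e^{\kappa_j(\tau-s)}\langle v(s),b_j\rangle\,ds.
\end{equation}

\subsection{Mild solutions and decay rates}
For every control, \eqref{sys} has a unique mild solution, which is continuous in mean square \cite{Lu,LH,HL}. Put $u=U(\cdot-r)$ and
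\[
\EE(s,t)=\exp\big(q(W(t)-W(s))-\tfrac12q^2(t-s)\big),\qquad s\le t.
\]
This variable is independent of $\FF_s$, has mean one, and satisfies $\E|\EE(s,t)|^2=e^{\sigma^2(t-s)}$. Solving the scalar equation for each coordinate $\langle X,e_j\rangle$ gives the pathwise formula
\begin{equation}\label{path}
X(t)=\EE(t',t)T(t-t')X(t')+\int_{t'}^tT_{-1}(t-s)B\,\EE(s,t)u(s)\,ds,\qquad 0\le t'\le t.
\end{equation}

\begin{definition}
A number $\omega\ge0$ is an \emph{attainable rate} if for all $(\xi,\varphi)$ there is a control such that
\begin{equation}\label{fin}
\E\int_0^\infty e^{\omega t}\|X(t)\|^2dt<\infty .
\end{equation}
It is a \emph{feedback rate} if there are $h>0$, a constant $C$ and a bounded linear operator $\mathscr K:H\times L^2([-r,0],\UU)\to L^2([0,h],\UU)$ such that the control $U(kh+\cdot)=\mathscr K(X(kh),U_{kh})$, $k=0,1,\dots$, gives
\begin{equation}\label{fb}
\sup_{t\ge0}e^{\omega t}\E\|X(t)\|^2+\E\int_0^\infty e^{\omega t}\|U(t)\|^2dt\le C\big(\|\xi\|^2+\|\varphi\|^2\big).
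\end{equation}
The system is \emph{stabilizable} if $0$ is attainable. The supremum of the attainable rates is $\omega_*(q,r)$, and the supremum of the $r$ for which the system is stabilizable is $r_*(q)$.
\end{definition}

If $\omega$ is a feedback rate, every rate in $[0,\omega)$ is attainable. Stabilizability for a delay $r$ implies stabilizability for any $r'<r$: set $u=0$ on $(r',r)$ and then use a control for the delay $r$.

\subsection{The minimal energy norm}
For $a>0$ put $p_j=\kappa_j+a$. Let $\mathcal D_a$ be the linear span of the $e_j$ with $\re p_j>0$, let $H_a$ be its closure, and let $\Pi$ be the orthogonal projection onto $H_a$. For $z=\sum z_je_j\in\mathcal D_a$ we set
\[
f_z(t)=\sum_jz_je^{-\bar p_jt}b_j\quad(t\in\R),\qquad \|f_z\|=\|f_z\|_{L^2(0,\infty)}.
\]
We will use the controllability condition
\begin{equation}\label{Ha}
c\|z\|\le\|f_z\|\le c^{-1}\|z\|\qquad(z\in\mathcal D_a),
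\end{equation}
where $c>0$ may depend on $a$. Under \eqref{Ha}, the adjoint $\mathcal C:L^2([0,\infty),\UU)\to H_a$ of $z\mapsto f_z$ is bounded and onto, and
\[
\langle\mathcal Cg,e_j\rangle=\int_0^\infty e^{-p_jt}\langle g(t),b_j\rangle dt .
\]
Put $\mathcal G=\mathcal C^*(\mathcal C\mathcal C^*)^{-1}$. An equivalent Hilbert norm on $H_a$ is
\[
|x|_a:=\|\mathcal Gx\|=\min\{\|g\|:\mathcal Cg=x\}=\sup_{0\ne z\in\mathcal D_a}\frac{|\langle x,z\rangle|}{\|f_z\|}.
\]
For $\tau>0$ and $\beta>a$, let $\gamma_a(\tau)$ and $N(a,\beta)$ be the best constants in
\[
\|f_z\|_{L^2(-\tau,\infty)}\le\gamma_a(\tau)\|f_z\|,\qquad
\sqrt{2\beta}\,\Big\|\sum_j\frac{z_jb_j}{\zeta-\bar p_j}\Big\|\le N(a,\beta)\|f_z\|,
\]
where $z\in\mathcal D_a$ and $\re\zeta=\beta$.

We record two consequences of \eqref{Phi}. First, $\langle\Phi_\tau v,z\rangle=\int_0^\tau e^{-a(\tau-s)}\langle v(s),f_z(s-\tau)\rangle ds$, so that
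\begin{equation}\label{in}
|\Pi\Phi_\tau v|_a^2\le\gamma_a(\tau)^2\int_0^\tau e^{-2a(\tau-s)}\|v(s)\|^2ds.
\end{equation}
Second, let $x\in H_a$, $g=\mathcal Gx$ and $v(s)=-e^{-as}g(s)$. Comparing coordinates gives $e^{ah}(T(h)x+\Pi\Phi_hv)=\mathcal C(g(h+\cdot))$, so that
\begin{equation}\label{dec}
e^{2ah}|T(h)x+\Pi\Phi_hv|_a^2\le|x|_a^2-\int_0^he^{2as}\|v(s)\|^2ds.
\end{equation}

\subsection{Channels}
\begin{definition}
A set $J$ of indices is a \emph{channel} if the $\kappa_j$, $j\in J$, are distinct and the $b_j$, $j\in J$, are nonzero multiples of one unit vector $v_J\in\UU$. We put $J_a=\{j\in J:\re p_j>0\}$ and
\[
K_J(a,\beta)=\sup_{\re\zeta=\beta}\ \prod_{j\in J_a}\Big|\frac{\zeta+\bar p_j}{\zeta-p_j}\Big|\in[1,\infty],\qquad\beta>a.
\]
\end{definition}
Every factor of this product is larger than one.

\section{Stabilizability of boundary input delay stochastic systems}\label{sec:3}

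We begin with two deterministic lemmas, which compare the three constants just introduced.

\begin{lemma}\label{L1}
For $\beta>a$ and $\tau>0$ we have $\gamma_a(\tau)\le(3+N(a,\beta))e^{\beta\tau}$.
\end{lemma}
\begin{proof}
Write $N=N(a,\beta)$. Fix finitely many indices, and equip the space of the corresponding functions $f_z$ with the norm $\|\cdot\|$. On this space the operator $P=-d/dt$ has eigenvalues $\bar p_j$, and $\|e^{sP}f\|=\|f\|_{L^2(-s,\infty)}$ is nondecreasing in $s\in\R$.

Let $\re\zeta=\beta$, $f=f_z$ and $g=(\zeta-P)^{-1}f$. Then $\zeta g+g'=f$ and $g(0)=\sum z_jb_j/(\zeta-\bar p_j)$. Hence
\[
\beta\|g\|^2=\re\langle f,g\rangle+\tfrac12\|g(0)\|_\UU^2\le\|f\|\|g\|+\frac{N^2}{4\beta}\|f\|^2,
\]
which gives $\beta\|(\zeta-P)^{-1}\|\le1+N/2$. By the resolvent identity,
\[
\|(\zeta-P)^{-1}f\|\le(3+N)\|(\zeta-2\beta-P)^{-1}f\|.
\]
We square, integrate over $\re\zeta=\beta$ and apply Plancherel's theorem:
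\[
\int_0^\infty e^{-2\beta s}\|e^{sP}f\|^2ds\le(3+N)^2\int_0^\infty e^{-2\beta s}\|e^{-sP}f\|^2ds\le\frac{(3+N)^2}{2\beta}\|f\|^2.
\]
By monotonicity, the left-hand side is at least $e^{-2\beta\tau}\|e^{\tau P}f\|^2/(2\beta)$.
\end{proof}

\begin{lemma}\label{L2}
If the indices are partitioned into channels with mutually orthogonal vectors $v_J$, then $N(a,\beta)\le\sup_JK_J(a,\beta)$.
\end{lemma}
\begin{proof}
By orthogonality we may assume that $z$ is supported in one channel. The function
\[
G(\zeta)=\Big(\sum_j\frac{z_jb_j}{\zeta-\bar p_j}\Big)\prod_{j:\,z_j\ne0}\frac{\zeta-\bar p_j}{\zeta+p_j}
\]
belongs to the Hardy space $H^2$ of the right half-plane, and $\frac1{2\pi}\int_\R\|G(is)\|^2ds=\|f_z\|^2$. Therefore $\sqrt{2\beta}\|G(\zeta)\|\le\|f_z\|$ for $\re\zeta=\beta$. On this line the product has modulus at least $1/K_J(a,\beta)$.
\end{proof}

The next result is the sufficient condition.

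\begin{proposition}\label{P1}
Let $\omega\ge0$ and $2a>\omega+\sigma^2$, and assume \eqref{Ha}. If
\begin{equation}\label{suff}
\frac{2a-\omega}{2a-\omega-\sigma^2}\;\sigma^2r\,\gamma_a(\tau)^2<1\qquad\text{for some }\tau>r,
\end{equation}
then $\omega$ is a feedback rate.
\end{proposition}
\begin{proof}
Define $\delta>0$ by $2a=\omega+(1+\delta)\sigma^2$, so that the fraction in \eqref{suff} is $1+1/\delta$. For an integer $m\ge1$ put
\[
h=r/m,\qquad t_k=kh,\qquad \eps_h=e^{\sigma^2h}-1,\qquad\vartheta=(1+1/\delta)\eps_h\gamma_a(\tau)^2 .
\]
Fix $m$ so large that $r+h\le\tau$ and $(m+1)\vartheta<1$. The feedback is
\[
Y_k=\Pi\big(T(r)X(t_k)+\Phi_ru(t_k+\cdot)\big),\qquad U(t_k+s)=-e^{-as}(\mathcal GY_k)(s),\quad0\le s<h.
\]
It is a bounded linear function of $(X(t_k),U_{t_k})$, and it defines a control step by step. Note that $u$ restricted to $[0,t_{k+1}+r]$ is $\FF_{t_k}$-measurable.

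Put $Z_k=T(h)Y_k+\Pi\Phi_hU(t_k+\cdot)$ and $\EE_k=\EE(t_k,t_{k+1})$. Formula \eqref{path} gives
\[
Y_{k+1}=Z_k+\big[(\EE_k-1)Z_k+R_k\big],
\]
where
\[
R_k=\Pi\int_{t_k}^{t_{k+1}+r}T_{-1}(t_{k+1}+r-s)B\big[\EE(s\wedge t_{k+1},t_{k+1})-\EE_k\big]u(s)\,ds .
\]
The variables $\EE_k-1$ and $\EE(s\wedge t_{k+1},t_{k+1})-\EE_k$ are centered, independent of $\FF_{t_k}$, and have second moment at most $\eps_h$. Thus $(\EE_k-1)Z_k+R_k$ has zero conditional mean given $\FF_{t_k}$, and
\begin{align*}
\E|Y_{k+1}|_a^2&\le\big(1+(1+\delta)\eps_h\big)\E|Z_k|_a^2+(1+1/\delta)\E|R_k|_a^2\\
&\le e^{(2a-\omega)h}\E|Z_k|_a^2+\vartheta\,\E\int_{t_k-r}^{t_{k+1}}e^{-2a(t_{k+1}-t)}\|U(t)\|^2dt.
\end{align*}
In the second line we used Bernoulli's inequality and \eqref{in}.

Let $y_k=e^{\omega t_k}\E|Y_k|_a^2$ and $d_k=\E\int_{t_k}^{t_{k+1}}e^{\omega t}\|U(t)\|^2dt$. From \eqref{dec} and $2a\ge\omega$ we obtain
\[
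y_{k+1}\le y_k-d_k+\vartheta(d_{k-m}+\dots+d_k).
\]
Summation gives
\[
y_k+\big(1-(m+1)\vartheta\big)(d_0+\dots+d_{k-1})\le y_0+\|\varphi\|^2 .
\]
This proves the bound on $U$ in \eqref{fb} and bounds $(y_k)$. Since $T(r)$ is invertible on $H_a$, the definition of $Y_k$ then bounds $e^{\omega t_k}\E\|\Pi X(t_k)\|^2$. Formula \eqref{path} with $t'=t_k$ extends the bound to all times.

On $H_a^\perp$ we have $\|T(t)\|\le e^{-at}$. Splitting $[0,t]$ into intervals of length at most one and using $\omega+\sigma^2<2a$, we get
\[
\|(I-\Pi)\Phi_tv\|^2\le C\int_0^te^{-(\omega+\sigma^2)(t-s)}\|v(s)\|^2ds .
\]
With $v(s)=\EE(s,t)u(s)$ in \eqref{path}, this yields
\[
e^{\omega t}\E\|(I-\Pi)X(t)\|^2\le2\|\xi\|^2+2C\,\E\int_0^te^{\omega s}\|u(s)\|^2ds ,
\]
and \eqref{fb} follows.
\end{proof}

For the necessary condition we work in the Hilbert space $\HH=L^2_\F(0,\infty;\C)$.

\begin{lemma}\label{L3}
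There is a strongly continuous contraction semigroup on $\HH$, with generator $-D$, that has the following property. If $p\in\C$ and $y,g\in\HH$ satisfy
\[
dy=\big((p-\tfrac12\sigma^2)y+g\big)dt+qy\,dW,
\]
then $y$ belongs to the domain of $D$ and $(D+p)y=-g$.
\end{lemma}
\begin{proof}
Let $\eta(t,s)=e^{-\sigma^2(s-t)/2}\EE(t,s)$, so that $\E|\eta(t,s)|^2=1$. The maps
\[
y\mapsto\mathbf 1_{\{t\ge\tau\}}\,\eta(t-\tau,t)\,y(t-\tau),\qquad\tau\ge0,
\]
form a semigroup of isometries of $\HH$. It is strongly continuous, because translations are and $\E|\eta(0,\tau)-1|^2\to0$. Let $-D$ be the generator of the adjoint semigroup
\[
(S_\tau y)(t)=\E\big[\,\overline{\eta(t,t+\tau)}\,y(t+\tau)\mid\FF_t\big].
\]
For fixed $t$, It\^o's formula in the variable $s\ge t$ gives
\[
d(\bar\eta y)=\bar\eta\,(py+g)\,ds+(q+\bar q)\bar\eta y\,dW.
\]
The stochastic integral is a martingale on bounded intervals, since $\sup_s|\eta(t,s)|$ is square integrable there and $y\in\HH$. Conditioning on $\FF_t$ gives $S_\tau y-y=\int_0^\tau S_s(py+g)\,ds$, which proves the claim.
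\end{proof}

Von Neumann's inequality \cite{SNF}, applied to the Cayley transform of $D$, says that
\begin{equation}\label{vN}
\|Q(D)\|\le\sup_{\re w=0}|Q(w)|
\end{equation}
for every rational function $Q$ that is bounded on $\{\re w\ge0\}$.

\begin{proposition}\label{P2}
Let $J$ be a channel, $a>0$, and $\omega\ge2a-\sigma^2$. Assume that $\langle\xi,e_j\rangle\ne0$ for some $j\in J_a$, and that \eqref{fin} holds for some $\varphi$ and some control. Write $K=K_J(a,\cdot)$. Then for $a<\beta_1<\beta_0<\beta_2$ and $0<\eps<\frac14$,
\begin{equation}\label{nec}
\begin{split}
K(\beta_0)\le1&+\frac{2\beta_0K(\beta_1)}{\sqrt{\beta_0^2-\beta_1^2}}\,e^{-(1-\eps)(\beta_0-\beta_1)r}
+\frac{2\beta_0K(\beta_2)}{\sqrt{\beta_2^2-\beta_0^2}}\,e^{(1-3\eps)(\beta_2-\beta_0)r}\\
&+\frac{4e^{\sigma^2r/2}}{\sigma\sqrt r}\Big(\beta_0r+\frac1\eps\Big)e^{-(1-4\eps)\beta_0r}.
\end{split}
\end{equation}
\end{proposition}
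\begin{proof}
Condition \eqref{fin} persists when $\omega$ is lowered, so we take $\omega=2a-\sigma^2$. The sign of $\omega$ plays no role below. Fix a finite subset of $J_a$ containing an index, called $1$, with $\langle\xi,e_1\rangle\ne0$. All sums and products run over this subset. The processes $x_j=e^{\omega t/2}\langle X,e_j\rangle/\langle v_J,b_j\rangle$ belong to $\HH$ and satisfy
\begin{equation}\label{modes}
dx_j=\big((p_j-\tfrac12\sigma^2)x_j+e^{\omega t/2}\langle u,v_J\rangle\big)dt+qx_j\,dW.
\end{equation}
For a rational function $F(w)=\sum c_j/(w+p_j)$ we put
\[
x[F]=\sum c_jx_j,\qquad F_s(w)=\sum\frac{c_je^{p_js}}{w+p_j},\qquad \phi(s)=\sum c_je^{p_js}.
\]

\emph{Step 1: elimination of the control.} The control does not appear in the equation for $x_j-x_1$. Lemma \ref{L3} gives $(D+p_j)(x_j-x_1)=(p_1-p_j)x_1$. By linearity,
\begin{equation}\label{calc}
x[F]=\big((w+p_1)F\big)(D)\,x_1 .
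\end{equation}

\emph{Step 2: the effect of the delay.} Let $t'=(t-r)^+$. The input $u$ on $[0,t]$ is $\FF_{t'}$-measurable. By variation of constants in \eqref{modes}, $x[F](t)$ is therefore the sum of an $\FF_{t'}$-measurable variable and of
\[
q\int_{t'}^te^{-\sigma^2(t-s)/2}\,x[F_{t-s}](s)\,dW(s).
\]
These two terms are orthogonal. It\^o's isometry and integration over $t>0$ give
\begin{equation}\label{delay}
\sigma^2\int_0^re^{-\sigma^2s}\|x[F_s]\|_\HH^2\,ds\le\|x[F]\|_\HH^2 .
\end{equation}
If all $c_j$ are nonzero, then $x[F]\ne0$. Otherwise \eqref{delay} and the linear independence of the functions $e^{p_js}$ would give $x_1=0$. This is impossible, because $x_1(0)\neq0$ and $x_1$ is continuous in mean square.

\emph{Step 3: a deterministic inequality.} Let $\psi$ be a Lipschitz function supported in $[0,r]$, and put $I=\int_0^r\psi\phi\,ds$. Since $\partial_sF_s+wF_s=\phi(s)$, we have
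\[
I=\int_0^r\big(w\psi(s)-\psi'(s)\big)F_s(w)\,ds
\]
identically in $w$. Multiply by $(w+p_1)F(w)$, substitute $D$ for $w$, and apply the result to $x_1$. By \eqref{calc},
\[
I\,x[F]=\int_0^r\big((w\psi(s)-\psi'(s))F\big)(D)\;x[F_s]\,ds .
\]
If all $c_j$ are nonzero, we use \eqref{vN}, the Cauchy--Schwarz inequality and \eqref{delay}, and divide by $\|x[F]\|_\HH$. This gives
\begin{equation}\label{key}
|I|\le\frac{e^{\sigma^2r/2}\sqrt r}{\sigma}\ \operatorname*{ess\,sup}_{0<s<r}\ \sup_{\re w=0}\big|(w\psi(s)-\psi'(s))F(w)\big|.
\end{equation}

\emph{Step 4: choice of $F$ and $\psi$.} Fix $\zeta_0$ with $\re\zeta_0=\beta_0$ and let
\[
\Theta(w)=\prod\frac{w-\bar p_j}{w+p_j},\qquad F(w)=\frac{\Theta(w)-\Theta(\bar\zeta_0)}{w-\bar\zeta_0}.
\]
This $F$ has the required form, with all $c_j\ne0$. On the imaginary axis $|(w+\zeta_0)F|\le2$ and $|F|\le2/\beta_0$. Let $0\le\chi\le1$ be supported in $[(1-4\eps)r,r]$ and equal to one on $[(1-3\eps)r,(1-\eps)r]$, with $|\chi'|\le1/(\eps r)$. For $\psi(s)=\chi(s)e^{-\zeta_0s}$ we have $w\psi-\psi'=((w+\zeta_0)\chi-\chi')e^{-\zeta_0s}$. Hence \eqref{key} shows that $2\beta_0|I|$ is at most the last term of \eqref{nec}.

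On the other hand, for $\re\zeta>a$,
\[
\int_0^\infty e^{-\zeta s}\phi(s)\,ds=-F(-\zeta)=\frac{\Theta(-\zeta)-\Theta(\bar\zeta_0)}{\zeta+\bar\zeta_0}.
\]
Taking $\zeta=\zeta_0$, we obtain
\[
\frac{|\Theta(-\zeta_0)|-1}{2\beta_0}\le|I|+\int_{(1-\eps)r}^\infty e^{-\beta_0s}|\phi|\,ds+\int_0^{(1-3\eps)r}e^{-\beta_0s}|\phi|\,ds .
\]
Since $|\Theta(-\zeta)|\le K(\re\zeta)$, Plancherel's theorem gives
\[
\int_0^\infty e^{-2\beta s}|\phi(s)|^2ds\le\frac{2K(\beta)^2}{\beta+\beta_0},\qquad\beta>a .
\]
We estimate the two integrals above by the Cauchy--Schwarz inequality, with $\beta=\beta_1$ and $\beta=\beta_2$ respectively. This bounds $|\Theta(-\zeta_0)|$ by the right-hand side of \eqref{nec}. It remains to take the supremum over $\zeta_0$ and over the finite subsets of $J_a$.
\end{proof}

We compare the two conditions in the limit
\begin{equation}\label{limit}
\sigma^2r\to0\quad\text{and}\quad r\Lambda\to0 .
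\end{equation}
In this limit $\Lambda\to\infty$ and $r\to0$. We say that a statement holds \emph{eventually} if there is $\delta\in(0,1)$ such that it holds for all $(q,r)$ with $\sigma^2r\le\delta$ and $r\Lambda\le\delta$. The following theorem is the main result of this section.

\begin{theorem}\label{Main}
Let $a=a(\sigma,r)>0$ satisfy $ar/\Lambda\to0$ in the limit \eqref{limit}. Let $k(\alpha)=c\alpha^{-\rho}$ with constants $c,\rho>0$, and put $k_*=\min_{\alpha>0}(\alpha+k(\alpha))$.
\begin{itemize}
\item[(i)] Assume \eqref{Ha}, and assume that $\log N(a,\alpha\Lambda/r)\le(k(\alpha)+o(1))\Lambda$ for each $\alpha>0$. If $k_*<\frac12$ and $\eps\in(0,1)$, then eventually every $\omega\ge0$ with $\omega+\sigma^2\le2(1-\eps)a$ is a feedback rate.
\item[(ii)] Assume that a channel $J$ satisfies $\log K_J(a,\alpha\Lambda/r)=(k(\alpha)+o(1))\Lambda$ for each $\alpha>0$. If $k_*>\frac12$, then eventually the following holds. If $\omega+\sigma^2\ge2a$ and $\langle\xi,e_j\rangle\ne0$ for some $j\in J_a$, then \eqref{fin} fails for every $\varphi$ and every control.
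\end{itemize}
\end{theorem}
\begin{proof}
(i) Choose $\alpha>0$ and $s>1$ with $s\alpha+k(\alpha)<\frac12$. Lemma \ref{L1} gives
\[
\sigma^2r\,\gamma_a(sr)^2\le\exp\big((2s\alpha+2k(\alpha)-1+o(1))\Lambda\big)\to0 .
\]
The fraction in \eqref{suff} is at most $1/\eps$, so Proposition \ref{P1} applies eventually.

(ii) Choose $\eps>0$ with $(1-4\eps)k_*>\frac12$, and define $\alpha_0$ by $k'(\alpha_0)=-(1-2\eps)$. For $\alpha_1<\alpha_0<\alpha_2$ close enough to $\alpha_0$, each of the numbers
\[
0,\quad k(\alpha_1)-(1-\eps)(\alpha_0-\alpha_1),\quad k(\alpha_2)+(1-3\eps)(\alpha_2-\alpha_0),\quad\tfrac12-(1-4\eps)\alpha_0
\]
is smaller than $k(\alpha_0)$. Take $\beta_i=\alpha_i\Lambda/r$, which eventually exceeds $a$. The logarithms of the four terms on the right of \eqref{nec}, divided by $\Lambda$, converge to these four numbers. For the left-hand side the limit is $k(\alpha_0)$. Thus \eqref{nec} eventually fails, and Proposition \ref{P2} gives the result.
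\end{proof}

As a first example we take the heat system of \cite{HL} with a constant noise coefficient,
\begin{equation}\label{heat}
\begin{cases}
dX=\Delta X\,dt+qX\,dW&\text{in }\OO,\\
\partial_\nu X(t)=U(t-r)&\text{on }\partial\OO,
\end{cases}
\end{equation}
where $\OO\subset\R^n$ is a bounded connected $C^2$ domain. Here $H=L^2(\OO)$ and $\kappa_j=-\lambda_j$, where the $\lambda_j$ are the Neumann eigenvalues. For $\UU=L^2(\partial\OO)$ the control operator is admissible \cite{HL}, and $b_j=e_j|_{\partial\OO}$. We consider two situations.
\begin{itemize}
\item[(a)] $\OO$ is a ball of radius $R$, $n\ge2$ and $\UU=L^2(\partial\OO)$. We put $d=1$ and $c_W=R/\pi$.
\item[(b)] $\UU$ is the line spanned by one function $g\in L^2(\partial\OO)$, the $\lambda_j$ are simple, and $\langle g,e_j\rangle_{L^2(\partial\OO)}\ne0$ for all $j$. We put $d=n$ and $c_W=(2\pi)^{-n}|\OO|\,|\{x\in\R^n:|x|<1\}|$.
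\end{itemize}

\begin{theorem}\label{thm-H}
Assume {\rm(a)} or {\rm(b)}, let $\eps\in(0,1)$, and put
\[
\varpi_H=2\Big(\frac{(d+2)\Lambda^2}{64\,c_W\,r}\Big)^{2/(d+2)}.
\]
Eventually, every $\omega\ge0$ with $\omega+\sigma^2\le(1-\eps)\varpi_H$ is a feedback rate for \eqref{heat}, and no $\omega\ge0$ with $\omega+\sigma^2\ge(1+\eps)\varpi_H$ is attainable. Consequently $\omega_*(q,r)\sim\varpi_H$ as $r\to0$ with $q\neq0$ fixed, and
\[
r_*(q)\sim\frac{2^{d/2}d^2(d+2)}{32\,c_W}\,\frac{\log^2\sigma}{\sigma^{d+2}}\qquad(\sigma\to\infty).
\]
\end{theorem}
\begin{proof}
In case (b) all indices form one channel $J^0$. In case (a) we separate variables along an orthonormal basis of spherical harmonics. For each harmonic, the radial factor solves a second-order equation and has zero derivative at $R$. So it does not vanish at $R$, and the eigenvalues attached to this harmonic are simple. The indices thus split into orthogonal channels. By the min-max principle, the $m$-th eigenvalue of a channel is smallest for the channel $J^0$ of radial functions.

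In both cases the counting function of $J^0$ is asymptotic to $c_W\lambda^{d/2}$. In (b) this is Weyl's law. In (a) the nonzero values of $R\sqrt{\lambda_j}$, $j\in J^0$, are the positive zeros of the Bessel function of order $n/2$. Condition \eqref{Ha} holds because $H_a$ is finite dimensional and $z\mapsto f_z$ is injective.

Since the $p_j$ are real, the supremum defining $K_J$ is attained at $\zeta=\beta$. When $a\to\infty$ and $a/\beta\to0$, Lemma \ref{L2} therefore gives
\[
\log N(a,\beta)\le\log K_{J^0}(a,\beta)=\sum_{j\in J^0}\log\frac{\beta+(a-\lambda_j)^+}{\beta-(a-\lambda_j)^+}\sim\frac{4c_W}{d+2}\,\frac{a^{1+d/2}}{\beta}.
\]
Take $2a=\theta\varpi_H$ with a constant $\theta>0$. Then $a\to\infty$ and $ar/\Lambda=O((r\Lambda)^{1/3})$. Theorem \ref{Main} applies with $k(\alpha)=\theta^{1+d/2}/(16\alpha)$, for which $k_*=\frac12\theta^{(d+2)/4}$. The choices $\theta=1-\eps/2$ and $\theta=1+\eps$ give the first assertion, and hence the formula for $\omega_*$.

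Finally, let $r$ be $s$ times the stated equivalent of $r_*$, with $s>0$ fixed. As $\sigma\to\infty$, \eqref{limit} holds, $\Lambda\sim d\log\sigma$ and $\varpi_H/\sigma^2\to s^{-2/(d+2)}$. For large $\sigma$ the system is therefore stabilizable if $s<1$, and is not if $s>1$. We conclude by monotonicity in $r$.
\end{proof}

\section{Application: the critical delay of a stochastic Schr\"odinger system}\label{sec:4}

Let $\OO\subset\R^n$ be a bounded $C^3$ domain, and let $\Gamma_0\subset\partial\OO$ be relatively open. We consider the system of \cite[Section 4]{HL} with a constant coefficient $q$ and a point delay:
\begin{equation}\label{schr}
\begin{cases}
dX=-i\Delta X\,dt+qX\,dW&\text{in }\OO,\\
X(t)=U(t-r)&\text{on }\Gamma_0,\\
X(t)=0&\text{on }\partial\OO\setminus\Gamma_0 .
\end{cases}
\end{equation}
The spaces are $H=H^{-1}(\OO)$ and $\UU=L^2(\Gamma_0)$. Let $(\phi_j)$ be a real $L^2$-orthonormal basis of Dirichlet eigenfunctions, with eigenvalues $\lambda_j=\mu_j^2$. Green's formula gives
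\[
e_j=\mu_j\phi_j,\qquad\kappa_j=i\lambda_j,\qquad b_j=-i\mu_j^{-1}\partial_\nu\phi_j|_{\Gamma_0}.
\]

We say that \emph{waves are observable in time $2L$} if the finite-energy solutions of $\partial_s^2\Psi=\Delta\Psi$, $\Psi|_{\partial\OO}=0$, satisfy
\begin{equation}\label{obs}
\|\nabla\Psi(0)\|_{L^2}^2+\|\partial_s\Psi(0)\|_{L^2}^2\le C\int_{-L}^L\|\partial_\nu\Psi(s)\|_{\UU}^2\,ds .
\end{equation}
We use the following classical facts, see \cite[Sections 6.7, 7.1, 7.2 and 7.5]{TW} and \cite{Mil}.
\begin{itemize}
\item On every time interval of length one, $\int\|\partial_\nu\Psi\|_\UU^2ds$ is bounded by a constant times the conserved energy of $\Psi$.
\item The operator $B$ is admissible for $A$. If \eqref{obs} holds for some $L$, then $(A,B)$ is exactly controllable. Since $T$ is unitary, this gives \eqref{Ha} for every $a>0$, with $H_a=H$.
\item If $\OO$ lies in a ball of center $x_0$ and radius $R$, and $\Gamma_0$ contains $\{x\in\partial\OO:(x-x_0)\cdot\nu>0\}$, then \eqref{obs} holds for every $L>R$.
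\end{itemize}
On smooth domains, \eqref{obs} also follows from the geometric control condition \cite{BLR}.

Square roots are principal. If $\arg w=\vartheta\in(0,\pi)$, then $(\im w)^{1/2}\re w^{-1/2}=\sqrt{\sin\vartheta}\cos(\vartheta/2)$. Hence
\begin{equation}\label{c0}
\re w^{-1/2}\le c_0(\im w)^{-1/2},\qquad c_0=3^{3/4}2^{-3/2},
\end{equation}
with equality for $\vartheta=\pi/3$.

A general domain has no decomposition into channels. The next lemma takes the place of Lemma \ref{L2}.

\begin{lemma}\label{L4}
Assume \eqref{obs}. There is a constant $C=C(\OO,\Gamma_0,L)$ such that
\[
N(a,\beta)\le C\exp\Big(\frac{c_0aL}{\sqrt{\beta-a}}\Big)\qquad\text{for all }\beta\ge3a>0.
\]
\end{lemma}
\begin{proof}
Let $z\in\mathcal D_a$ with $\|f_z\|=1$, and put $F(w)=\sum z_jb_j/(w-\lambda_j)$. On the line $\ell=\R-ia$, Plancherel's theorem gives $\int_\ell\|F\|^2|dw|=2\pi$. Moreover $\sum z_jb_j/(\zeta-\bar p_j)=iF(i(\zeta-a))$. It is therefore enough to prove
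\begin{equation}\label{goal}
\|F(w_0)\|\le Cy^{-1/2}e^{c_0aL/\sqrt y}\qquad\text{when }y:=\im w_0\ge2a .
\end{equation}
Put $\zeta_0=\sqrt{w_0}$ and $\eta=\im\zeta_0$, and note that $y\le2|\zeta_0|\eta$. Define
\[
m(w)=\frac{y}{w-\bar w_0}\,e^{iL\sqrt{w+2ia}},\qquad\im w\ge-a .
\]
In this half-plane $|w|\le|w+2ia|$, and hence $|\im\sqrt w|\le\im\sqrt{w+2ia}$. It follows that
\begin{equation}\label{mult}
|m(w)\cos(s\sqrt w)|\le\frac{y}{|w-\bar w_0|}\le2,\qquad|s|\le L .
\end{equation}

\emph{Step 1: an auxiliary wave.} The even function
\[
V(s)=\sum_jm(\lambda_j)z_j\cos(s\mu_j)\,b_j,\qquad s\in\R,
\]
is the normal derivative on $\Gamma_0$ of a solution of the wave equation. The function $\cos(s\sqrt w)$ is entire in $w$. By \eqref{mult} and the residue theorem,
\[
V(s)=\frac1{2\pi i}\int_\ell F(w)m(w)\cos(s\sqrt w)\,dw,\qquad|s|\le L .
\]
The Cauchy--Schwarz inequality gives $\|V(s)\|\le y^{1/2}$ for $|s|\le L$.

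We need a second estimate. For $g\in L^2([0,L],\UU)$ let
\[
G(\zeta)=e^{iL\zeta}\int_0^L\cos(s\zeta)g(s)\,ds .
\]
This function belongs to $H^2$ of the upper half-plane, with norm at most $C\|g\|$. As $w$ runs over $\ell$, the point $\zeta=\sqrt{\bar w}=\sqrt{w+2ia}$ runs over the branch of the hyperbola $2\re\zeta\im\zeta=a$ in the first quadrant. This branch is a monotone graph, so its length inside any axis-parallel square is at most twice the side. By Carleson's embedding theorem \cite{Gar}, applied to each coordinate of $G$, we have $\int\|G(\zeta)\|^2|d\zeta|\le C\|g\|^2$ on this branch, with an absolute constant. Since $|dw|=2|w|^{1/2}|d\zeta|$, we get
\begin{align*}
\Big|\int_0^L\langle V,g\rangle ds\Big|&\le\frac1{2\pi}\int_\ell\|F(w)\|\,\frac{y\,\|G(\zeta)\|}{|w-\bar w_0|}\,|dw|\\
&\le C\|g\|\sup_{w\in\ell}\frac{y\,|w|^{1/4}}{|w-\bar w_0|}\le C|\zeta_0|^{1/2}\|g\|.
\end{align*}
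In the last step we used $|w|^{1/4}\le|w_0|^{1/4}+|w-\bar w_0|^{1/4}$, $|w-\bar w_0|\ge y/2$ and $y\le|w_0|$.

The two estimates bound $V$ in $L^2(-L,L)$. By \eqref{obs} they bound the energy of the wave. Hence, for every interval $I\subset\R$ of length one,
\begin{equation}\label{unif}
\|V\|_{L^2(I)}\le C\min(y,|\zeta_0|)^{1/2}.
\end{equation}

\emph{Step 2: the value at $w_0$.} For $|s|\le L$ the residue theorem also gives
\[
\frac1{2\pi i}\int_\ell\frac{F(w)m(w)\cos(s\sqrt w)}{w-w_0}\,dw=F(w_0)m(w_0)\cos(s\zeta_0)+\Sigma(s),
\]
where
\[
\Sigma(s)=\sum_j\frac{m(\lambda_j)z_j\cos(s\mu_j)}{\lambda_j-w_0}\,b_j=\frac{i}{2\zeta_0}\int_\R e^{i\zeta_0|t|}V(s+t)\,dt .
\]
By \eqref{mult}, the integral over $\ell$ has norm at most $Cy^{-1/2}$. Splitting $\R$ into unit intervals and using \eqref{unif}, we find
\[
\|\Sigma(s)\|\le\frac{C}{|\zeta_0|}\big(\eta^{-1/2}+\eta^{-1}\big)\min(y,|\zeta_0|)^{1/2}
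\le\frac{C}{(|\zeta_0|\eta)^{1/2}}+\frac{Cy^{1/2}}{|\zeta_0|\eta}\le Cy^{-1/2}.
\]
Now $|m(w_0)|=\frac12e^{-L\im\sqrt{w_0+2ia}}$. For one of the values $s=0$ and $s=L$ we have $|\cos(s\zeta_0)|\ge\max(1,\sinh L\eta)\ge\frac13e^{L\eta}$. Therefore
\[
\|F(w_0)\|\le Cy^{-1/2}\exp\big(L\im(\sqrt{w_0+2ia}-\sqrt{w_0})\big).
\]
By \eqref{c0},
\[
\im(\sqrt{w_0+2ia}-\sqrt{w_0})=\frac12\int_0^{2a}\re(w_0+it)^{-1/2}dt\le\frac{c_0a}{\sqrt y}.
\]
This proves \eqref{goal}.
\end{proof}

The exponent in Lemma \ref{L4} is reached by a channel of the right density.

\begin{lemma}\label{L5}
Let $J$ be a channel with $\#\{j\in J:\lambda_j\le\lambda\}=\frac L\pi\sqrt\lambda+O(1)$. If $\beta\to\infty$ and $a/\beta\to0$, then $\log K_J(a,\beta)\sim c_0aL/\sqrt\beta$.
\end{lemma}
\begin{proof}
For $\zeta=\beta+i\tau$ we have
\[
\sum_{j\in J}\log\Big|\frac{\zeta+\bar p_j}{\zeta-p_j}\Big|=\int_{\beta-a}^{\beta+a}\sum_{j\in J}\frac{y}{y^2+(\lambda_j-\tau)^2}\,dy .
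\]
The function $\lambda\mapsto y/(y^2+(\lambda-\tau)^2)$ has total variation $2/y$. Put $w=\tau+iy$. Integration by parts shows that, uniformly in $\tau$, the inner sum equals
\[
\frac L\pi\im\int_0^\infty\frac{d\mu}{\mu^2-w}+O(1/y)=\frac L2\re w^{-1/2}+O(1/y).
\]
The upper bound now follows from \eqref{c0}, and the lower bound from the choice $\tau=\beta/\sqrt3$.
\end{proof}

\begin{theorem}\label{thm-S}
Let $L>0$ and $\eps\in(0,1)$, and put
\[
\varpi_S=\frac{4}{3^{9/4}L}\,\frac{\Lambda^{3/2}}{\sqrt r}.
\]
\begin{itemize}
\item[(i)] Assume that waves are observable in every time greater than $2L$. Then eventually every $\omega\ge0$ with $\omega+\sigma^2\le(1-\eps)\varpi_S$ is a feedback rate for \eqref{schr}. In particular, $r_*(q)$ and $\omega_*(q,r)$ are at least $1-o(1)$ times the right-hand sides of \eqref{law1} and \eqref{law2}, in the limits indicated there.
\item[(ii)] Let $\OO$ be a ball of radius $L$ and $\Gamma_0=\partial\OO$. Then eventually the following holds. If $\omega+\sigma^2\ge(1+\eps)\varpi_S$ and the radial part of $\xi$ is nonzero, then
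\[
\E\int_0^\infty e^{\omega t}\|X(t)\|_{H^{-1}}^2\,dt=\infty
\]
for every $\varphi$ and every control. Consequently, \eqref{law1} and \eqref{law2} hold on the ball.
\end{itemize}
\end{theorem}
\begin{proof}
Take $2a=\theta\varpi_S$ with a constant $\theta>0$. Then $ar/\Lambda=O(\sqrt{r\Lambda})$. For $\beta=\alpha\Lambda/r$ we compute
\[
\frac{c_0aL}{\sqrt\beta}=\frac{\theta\Lambda}{\sqrt{54\alpha}},\qquad
\min_{\alpha>0}\Big(\alpha+\frac{\theta}{\sqrt{54\alpha}}\Big)=\frac{\theta^{2/3}}2 .
\]

For (i), let $\theta=1-\eps/2$ and choose $L'>L$ with $\theta':=\theta L'/L<1$. Lemma \ref{L4}, applied with $L'$, gives the hypothesis of Theorem \ref{Main}(i) with $k(\alpha)=\theta'/\sqrt{54\alpha}$, and $k_*<\frac12$. Since $(1-\eps)\varpi_S\le2(1-\eps/2)a$, the statement on feedback rates follows.

For (ii), the radial eigenfunctions have distinct eigenvalues, and their normal derivatives are nonzero constants. They therefore form a channel. The corresponding numbers $L\mu_j$ are the positive zeros of the Bessel function of order $n/2-1$, so Lemma \ref{L5} applies. We conclude by Theorem \ref{Main}(ii) with $\theta=1+\eps$. The ball also satisfies the assumption of (i).

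It remains to deduce the statements on $\omega_*$ and $r_*$. For fixed $q$ and $r\to0$, the limit \eqref{limit} holds, $\Lambda\sim\log(1/r)$ and $\sigma^2=o(\varpi_S)$. This gives the statements on $\omega_*$. Now let $r$ be $s$ times the right-hand side of \eqref{law1}, with $s>0$ fixed, and let $\sigma\to\infty$. Then \eqref{limit} holds, $\Lambda\sim2\log\sigma$ and $\varpi_S/\sigma^2\to s^{-1/2}$. If $s<1$, part (i) gives a positive feedback rate for large $\sigma$. If $s>1$, part (ii) shows that the system on the ball is not stabilizable for large $\sigma$. Monotonicity in $r$ completes the proof.
\end{proof}

\begin{remark}
Part (ii) shows that the constant in part (i) cannot be improved, in any dimension. The same proof gives \eqref{law1} and \eqref{law2} on the interval $(0,L)$ controlled at one end, where all the modes form one channel.

On a general domain we only have a weaker upper bound. Since $T$ is unitary, the argument for \eqref{delay} gives $\E\|X(t)\|^2\ge\sigma^2\int_{(t-r)^+}^t\E\|X(s)\|^2ds$. Every attainable rate therefore satisfies $\sigma^2\int_0^re^{\omega s}ds\le1$. Thus $\omega_*(q,r)<\infty$ and $r_*(q)\le\sigma^{-2}$. The exact asymptotics on a general domain are left open, as is the case of a nonconstant coefficient $q(x)$.
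\end{remark}

\begin{remark}
Proposition \ref{P2} uses only that the boundary value at time $t$ is $\FF_{t-r}$-measurable and locally square integrable. The impossibility statements of Theorems \ref{thm-H} and \ref{thm-S} therefore remain true for the distributed delays of \cite{HL}, whenever the delay measure is supported in an interval $[-r',-r]$.
\end{remark}

\end{document}
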